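\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Dt}{\Delta t}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{A Short Convergence Proof for Meshfree Approximation\\ of Stochastic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Sun and Bao for the meshfree gradient projection method with deterministic controls. As in their analysis, the coefficients, the adjoint solution and the integrand of the gradient are uniformly smooth, and the spatial approximation is second order accurate with nonnegative weights of total mass at most one. For fill distance $h=\oo(\sqrt{\Dt})$, the adjoint and gradient errors are $\oo(\Dt+h^2/\Dt)$. The limiting control error obeys the same bound if the gradient is Lipschitz and strongly monotone at the optimum and the step sizes satisfy the usual contraction condition. A single symmetric Taylor expansion replaces eight truncation estimates, and the auxiliary optimization problem over step functions is not needed.
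\end{abstract}

\textbf{keywords:} stochastic optimal control, gradient projection, backward stochastic differential equations, meshfree approximation, error estimates

\section{Introduction}
Stochastic optimal control problems can rarely be solved explicitly. Numerical methods start either from dynamic programming, which leads to a nonlinear partial differential equation, or from the maximum principle \cite{YZ}, which expresses the gradient of the cost through a backward stochastic differential equation (BSDE). The gradient projection methods of Du, Shi and Liu \cite{DSL} and of Gong, Liu, Tang, Zhao and Zhou \cite{GLTZZ} take the second route, and first order convergence is proved in \cite{GLTZZ}. Later variants treat state constraints \cite{WL} and sample-wise gradients \cite{SB2}.

Sun and Bao \cite{SB} combined this method with meshfree approximation in space. Their main result \cite[Theorem 4.9]{SB} bounds the adjoint and gradient errors by $\oo(\Dt+h^2/\Dt)$, for smooth problems and for a positive, second order accurate approximation with fill distance $h$. For a Lipschitz and strongly monotone gradient, first order convergence of the control follows when $h\sim\Dt$. Their proof follows \cite{GLTZZ}. It splits the local error of each of the two adjoint variables into a time integration error, an Euler error, a quadrature error and an interpolation error. These are estimated with iterated It\^o expansions, a Gauss--Hermite error theorem and interpolation bounds. The stability of the scheme and the convergence of the iteration are quoted from \cite{GLTZZ}, and the latter goes through the minimizer $u^{*,N}$ of the cost over step functions.

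In this paper we prove the three estimates with two short lemmas. The savings come from the following observations.
\begin{enumerate}
\item One step of the scheme, before interpolation, is an even or an odd function of $\sqrt{\Dt}$. Taylor's formula in this one variable gives the whole local error, so neither a semi-discrete scheme nor a quadrature error has to be introduced. The same expansion controls the forward expectation, and the same parity gives the discrete moment bound.
\item The projection onto the full control set maps step functions to step functions. The algorithm is therefore an inexact gradient projection for the original problem. This removes $u^{*,N}$ and the hypotheses on it, and no time regularity of the optimal control is needed.
\end{enumerate}

The underlying tools are known. Testing a scheme on the solution of the associated parabolic equation is standard for layer methods \cite{MT} and semi-Lagrangian schemes \cite{DJ}, where symmetric stencils cancel the odd terms. Our energy estimate is the stability argument of \cite{GLTZZ,SB}, given here with its proof. The telescoping sum along the Kolmogorov equation, also used there, is classical \cite{TT}. The second observation is in the spirit of variational discretization \cite{Hinze}, and it is combined with the contraction argument of \cite{LS}. No lemma of \cite{GLTZZ} or \cite{SB} is invoked.

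Two points in the statement of \cite{SB} need attention. We make explicit that the spatial approximation must be accurate at the points where the scheme evaluates it. We also correct the step size condition, in which the Lipschitz constant has to be squared. A remark after the main theorem shows that the control estimate is false with the condition as printed.

Section \ref{GPM} recalls the control problem and Section \ref{Algorithm} the algorithm. Section \ref{Analysis} contains the assumptions, the two lemmas and the main result, Theorem \ref{main}. Numerical experiments for the algorithm can be found in \cite{SB}.

\section{The gradient projection method}\label{GPM}
Let $W$ be an $m$-dimensional Brownian motion, let $\mathbf C\subset\R^{d_1}$ be nonempty, closed and convex, and put
\[
U=\{u\in L^2([0,T];\R^{d_1}) : u(t)\in\mathbf C \text{ a.e.}\}.
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $|\cdot|$ for the Euclidean or Frobenius norm, $\dagger$ for the transpose, and $D$ for differentiation in $x$. For $u\in U$, the state starts at a fixed $x_0\in\R^d$, and the dynamics and cost are
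\[
dx_t=b(x_t,u(t))\,dt+\sigma(x_t,u(t))\,dW_t,\qquad
J(u)=\E\Big[\int_0^T j(x_t,u(t))\,dt+k(x_T)\Big].
\]
Here $b,\sigma$ are $C^1$ with bounded derivatives, and $j,k$ are $C^1$ with derivatives of at most linear growth. Set
\[
H(x,p,q,u)=p^\dagger b(x,u)+\operatorname{tr}\big(q^\dagger\sigma(x,u)\big)+j(x,u),\qquad f=H_x .
\]
Both $f$ and $H_u$ are affine and uniformly Lipschitz in $(p,q)$. The adjoint equation and the gradient are (see \cite{YZ})
\begin{gather}
-d\bp_t=f(x_t,\bp_t,\bq_t,u(t))\,dt-\bq_t\,dW_t,\qquad \bp_T=k_x(x_T),\label{bsde}\\
J'(u)(t)=\E\,H_u(x_t,\bp_t,\bq_t,u(t)).\label{grad}
\end{gather}
Let $P_S$ denote the projection onto a closed convex set $S$. A minimizer $u^*$ of $J$ over $U$ satisfies $(J'(u^*),u-u^*)\ge0$ for all $u\in U$, that is,
\begin{equation}\label{fixed}
u^*=P_U\big(u^*-\rho J'(u^*)\big)\qquad\text{for every }\rho>0 .
\end{equation}

\section{Numerical algorithm}\label{Algorithm}
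We restate the algorithm of \cite{SB} in operator notation.

\subsection{Temporal discretization}
Let $\Dt=T/N$ and $t_n=n\Dt$. The set $U_N$ consists of those $u\in U$ that take a constant value $u_n$ on each $[t_n,t_{n+1})$. When $u\in U_N$ and $n$ are fixed, we abbreviate $b=b(x,u_n)$ and $\sigma=\sigma(x,u_n)$, and we let
\[
\LL\phi=D\phi\,b+\tfrac12\operatorname{tr}(\sigma\sigma^\dagger D^2\phi)
\]
act on each component of $\phi$.

\subsection{Approximation of conditional expectations}
Let $X\subset\R^d$ be the set of nodes and $h$ its fill distance. The moving least squares (MLS) and radial basis function (RBF) approximations both have the form
\[
I_h\phi(y)=\sum_{z\in X}\Phi_z(y)\phi(z).
\]
The set $X$ may be infinite, provided that each of these sums has finitely many nonzero terms.

Let $\av{g(\xi)}$ be the tensor Gauss--Hermite approximation of the standard Gaussian mean of $g$ on $\R^m$, with a fixed number $L\ge2$ of points in each direction. We use only that its weights are positive and that
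\begin{equation}\label{quad}
\av{1}=1,\qquad \av{\xi\xi^\dagger}=I,\qquad \av{g(-\xi)}=\av{g(\xi)} .
\end{equation}
For $x\in X\cup\{x_0\}$, put $y_\xi(s)=x+s\sigma\xi+s^2b$. We call the points $y_\xi=y_\xi(\sqrt{\Dt})$ the \emph{quadrature points}, and define
\[
A_n\phi(x)=\av{I_h\phi(y_\xi)},\qquad
B_n\phi(x)=\frac1{\sqrt{\Dt}}\av{I_h\phi(y_\xi)\,\xi^\dagger},\qquad
\hE_n\phi=(A_0\cdots A_{n-1}\phi)(x_0).
\]
Thus $\hE_0\phi=\phi(x_0)$ and $\hE_nA_n=\hE_{n+1}$. In \cite{SB} these three quantities are written $\hE^x_{t_n}[\phi]$, $\hE^x_{t_n}[\phi\,\Delta W_{n+1}^\dagger]/\Dt$ and $\hE[\phi_{t_n}]$.

\subsection{Fully discretized scheme}
Starting from $p_N=k_x$, one computes on $X\cup\{x_0\}$, for $n=N-1,\dots,0$,
\begin{equation}\label{scheme}
q_n=B_np_{n+1},\qquad p_n=A_np_{n+1}+\Dt\,f(\cdot,p_n,q_n,u_n).
\end{equation}
The second equation has a unique solution for small $\Dt$, because $f$ is Lipschitz in $p$. The approximate gradient is the step function
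\begin{equation}\label{gradN}
J_N'(u)(t)=\hE_nH_u(\cdot,p_n,q_n,u_n),\qquad t\in[t_n,t_{n+1}).
\end{equation}
Given $u^0\in U_N$ and step sizes $\rho_i$, the iteration is
\begin{equation}\label{iter}
u^{i+1}=P_{U_N}\big(u^i-\rho_iJ_N'(u^i)\big).
\end{equation}

\section{Error analysis}\label{Analysis}
Constants $C$ may change from line to line. They never depend on $N$, $h$, $n$, $t$ or the control $u\in U_N$ under consideration. For a function of $x$, the notation $\phi=\oo(\delta)$ means that
\[
|\phi(x)|\le C\delta\,(1+|x|^2)^r
\]
for some integer $r\ge0$ with the same uniformity. A function $v$ on a strip $[t_n,t_{n+1}]\times\R^d$ is called \emph{regular} if it is $C^{1,2}$, it is $C^4$ in $x$, and $\partial_tv$ and $D^\alpha v$, $|\alpha|\le4$, are $\oo(1)$. We write $v(t)$ for $v(t,\cdot)$.

Let $p(t,x)$ be the value of $\bp_t$ when the state starts from $x$ at time $t$, so that $\bp_t=p(t,x_t)$ \cite{PP}. On the $n$th strip put
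\[
q=Dp\,\sigma,\qquad \psi=H_u(\cdot,p,q,u_n).
\]
The values $q(t_n)$ and $\psi(t_n)$ are always taken from this strip. We make the following assumptions, with a fixed constant $K$.
\begin{itemize}
\item[(A1)] The functions $b(\cdot,u_n)$ and $\sigma(\cdot,u_n)$ are $C^4$. Their values at $0$ and their derivatives of orders $1$ to $4$ are bounded by $K$. The function $j_x(\cdot,u_n)$ is $C^2$, and its derivatives of orders $0$ to $2$ are $\oo(1)$.
\item[(A2)] The functions $p$ and $\psi$ are regular on each strip.
\item[(A3)] $\Phi_z\ge0$ and $\sum_z\Phi_z\le1$.
\item[(A4)] $h^2\le K\Dt$, and at every quadrature point $y$,
\[
|I_h\phi(y)-\phi(y)|\le Kh^2\max_{|\alpha|\le4}\ \sup_{|y'-y|\le K}|D^\alpha\phi(y')|\qquad\text{for all }\phi\in C^4(\R^d).
\]
\end{itemize}

\begin{remark}
These are the working assumptions of \cite{SB}, with polynomial growth allowed and with the uniformity of the constants written out. Conditions (A1) and (A2) come from Lemma 4.8 there and from the condition on $\psi$ in the proof of Theorem 4.9. Condition (A3) is imposed in Section 4.1, and $h=\oo(\sqrt{\Dt})$ in Theorem 4.6. The inequality in (A4) follows from either of the MLS and RBF bounds $Ch^2|\phi|_{C^2}$ and $Ch^2|\phi|_{BL_3}$ on a bounded domain, which the proof of Lemma 4.8 applies at the quadrature points.

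Here, as in \cite{SB}, positivity and accuracy at these points are hypotheses: they do not hold for every MLS or RBF approximation. They do hold, for example, for piecewise linear interpolation on a triangulation of $\R^d$ with diameters $\oo(h)$.
\end{remark}

We use two textbook facts about the continuous problem. First, under (A2), applying It\^o's formula to $p(t,x_t)$ and comparing with \eqref{bsde} gives $\bq_t=q(t,x_t)$ and
\begin{equation}\label{pde}
\partial_tp+\LL p+f(\cdot,p,Dp\,\sigma,u_n)=0\quad\text{on the $n$th strip},\qquad p(T)=k_x .
\end{equation}
Second, under (A1), every moment of $x_t$ is bounded uniformly. Moreover, if $\phi\in C^4$ and $D^\alpha\phi=\oo(1)$ for $|\alpha|\le4$, then on each strip below $t_n$,
\begin{equation}\label{kolm}
v(t,x)=\E[\phi(x_{t_n})\mid x_t=x]\quad\text{is regular and solves}\quad\partial_tv+\LL v=0 .
\end{equation}
This is Kolmogorov's backward equation; see \cite[Chapter 2, \S\S5, 8, 9]{Krylov}. The bounds on $D^\alpha v$ come from the moment bounds for the derivatives of the stochastic flow. These require only measurability of the coefficients in time, so they do not depend on the jumps of $u$ or on $N$.

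\subsection{Estimates for the meshfree operators}
By (A3), $A_n$ and $\hE_n$ are positive and have mass at most one. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
|I_h\phi|^2\le I_h|\phi|^2,\qquad |\hE_n\phi|^2\le\hE_n|\phi|^2 .
\end{equation}
Also, $y_\xi(-s)=y_{-\xi}(s)$. Hence, by \eqref{quad}, for every function $\phi$,
\begin{equation}\label{parity}
G_\phi(s):=\av{\phi(y_\xi(s))}\ \text{ is even},\qquad
M_\phi(s):=\av{\phi(y_\xi(s))\,\xi^\dagger}\ \text{ is odd}.
\end{equation}
The first lemma provides stability.

\begin{lemma}\label{stab}
Assume (A1), (A3) and (A4).
\begin{enumerate}
\item[(i)] For every vector-valued $\phi$ on $X$, we have $|A_n\phi|^2+\Dt\,|B_n\phi|^2\le A_n|\phi|^2$.
\item[(ii)] If $w=(1+|x|^2)^r$ with an integer $r\ge0$, then $\hE_nw\le C_rw(x_0)$. In particular, $\phi=\oo(\delta)$ implies $|\hE_n\phi|\le C\delta$.
\end{enumerate}
\end{lemma}

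\begin{proof}
(i) By \eqref{quad}, the functions $1,\xi^1,\dots,\xi^m$ are orthonormal for $\av{\cdot}$. By Bessel's inequality the left side is at most $\av{|I_h\phi(y_\xi)|^2}$, and \eqref{cs} completes the estimate.

(ii) The function $G_w$ is an even polynomial in $s$ with constant term $w(x)$. Its coefficients are polynomials of degree at most $2r$ in $(x,b,\sigma)$, so by (A1) they are bounded by $Cw(x)$. Thus $G_w(\sqrt{\Dt})\le(1+C\Dt)w(x)$. By (A4), $I_hw\le(1+C\Dt)w$ at the quadrature points. It follows that $A_nw\le(1+C\Dt)w$, and by iteration $\hE_nw\le e^{CT}w(x_0)$.
\end{proof}

The second lemma gives the local error for \eqref{pde} and \eqref{kolm} at once. From now on,
\[
\eps=\Dt+h^2/\Dt .
\]

\begin{lemma}\label{cons}
Assume (A1) and (A4). Let $v$ be a regular solution of $\partial_tv+\LL v+F=0$ on the $n$th strip, where either $F=f(\cdot,v,Dv\,\sigma,u_n)$ or $F=0$. Then, on $X\cup\{x_0\}$,
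\[
v(t_n)=A_nv(t_{n+1})+\Dt\,F(t_n)+\oo(\eps\Dt),\qquad
Dv(t_n)\,\sigma=B_nv(t_{n+1})+\oo(\eps).
\]
\end{lemma}

\begin{proof}
Let $\phi=v(t_{n+1})$. The first four derivatives of $G_\phi$ and $M_\phi$ are $\oo(1)$ for $|s|\le\sqrt T$. The chain rule and \eqref{quad} give
\[
G_\phi(0)=\phi,\qquad G_\phi''(0)=2\LL\phi,\qquad M_\phi'(0)=D\phi\,\sigma .
\]
By \eqref{parity} and Taylor's formula, $G_\phi(s)=\phi+s^2\LL\phi+\oo(s^4)$ and $M_\phi(s)=sD\phi\,\sigma+\oo(|s|^3)$. At $s=\sqrt{\Dt}$, replacing $\phi$ by $I_h\phi$ changes each average by $\oo(h^2)$. Hence
\begin{equation}\label{space}
A_n\phi=\phi+\Dt\,\LL\phi+\oo(\eps\Dt),\qquad B_n\phi=D\phi\,\sigma+\oo(\eps).
\end{equation}

Next, $\LL v$ and $F$ are affine in $(v,Dv,D^2v)$. Their coefficients do not depend on $t$ and, by (A1), have derivatives of orders $0$ to $2$ that are $\oo(1)$. We may therefore differentiate the identity
\[
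v(t)=\phi+\int_t^{t_{n+1}}(\LL v+F)(\tau)\,d\tau
\]
twice in $x$, which gives $D^\alpha v(t)=D^\alpha\phi+\oo(\Dt)$ for $|\alpha|\le2$. So the integrand equals $\LL\phi+F(t_n)+\oo(\Dt)$, and
\[
v(t_n)=\phi+\Dt\,\LL\phi+\Dt\,F(t_n)+\oo(\Dt^2),\qquad Dv(t_n)\,\sigma=D\phi\,\sigma+\oo(\Dt).
\]
Comparing with \eqref{space} proves the lemma.
\end{proof}

\subsection{Convergence analysis}
Define the nodal errors $\mu_n=p(t_n)-p_n$ and $\nu_n=q(t_n)-q_n$ on $X\cup\{x_0\}$. For the control estimate only, we assume that $J$ has a minimizer $u^*\in U$ and that there are $c,\Lambda>0$ and $\theta\in(0,1)$ such that, for all $u\in U$ and all $i$,
\begin{gather}
\|J'(u)-J'(u^*)\|\le\Lambda\|u-u^*\|,\qquad \big(J'(u)-J'(u^*),u-u^*\big)\ge c\|u-u^*\|^2,\label{mono}\\
1-2c\rho_i+\Lambda^2\rho_i^2\le\theta^2 .\label{step}
\end{gather}

\begin{theorem}\label{main}
Suppose that (A1)--(A4) hold for the iterates $u=u^i$ of \eqref{iter}, with constants independent of $i$, $N$ and $h$. Then, for all sufficiently small $\Dt$ and for every iterate,
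\begin{equation}\label{res1}
\max_{0\le n\le N}\hE_n|\mu_n|^2+\Dt\sum_{n=0}^{N-1}\hE_n|\nu_n|^2\le C\Big(\Dt^2+\frac{h^4}{\Dt^2}\Big),
\end{equation}
and
\begin{equation}\label{res2}
\sup_i\|J'(u^i)-J_N'(u^i)\|\le C\Big(\Dt+\frac{h^2}{\Dt}\Big).
\end{equation}
If \eqref{mono} and \eqref{step} also hold, then
\begin{equation}\label{res3}
\|u^i-u^*\|\le\theta^i\|u^0-u^*\|+C\Big(\Dt+\frac{h^2}{\Dt}\Big).
\end{equation}
In particular, when $h=\oo(\Dt)$, the gradient error is $\oo(\Dt)$, and \eqref{res3} gives $\limsup_{i\to\infty}\|u^i-u^*\|=\oo(\Dt)$.
\end{theorem}

\begin{proof}
\emph{The adjoint error.} Fix $u=u^i$. Apply Lemma \ref{cons} to \eqref{pde} and subtract \eqref{scheme}. Since $f$ is Lipschitz in $(p,q)$, there is a weight $w=(1+|x|^2)^r$ such that
\[
|\mu_n-A_n\mu_{n+1}|\le C\Dt\,\big(|\mu_n|+|\nu_n|+\eps w\big),\qquad |\nu_n-B_n\mu_{n+1}|\le C\eps w .
\]
Use $|a'|^2\ge|a|^2-2|a|\,|a-a'|$ with $(a,a')=(\mu_n,A_n\mu_{n+1})$, and $|a'|^2\ge\frac12|a|^2-|a-a'|^2$ with $(a,a')=(\nu_n,B_n\mu_{n+1})$. Lemma \ref{stab}(i) and Young's inequality then give
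\begin{align*}
A_n|\mu_{n+1}|^2
&\ge|\mu_n|^2-C\Dt\,|\mu_n|\big(|\mu_n|+|\nu_n|+\eps w\big)+\tfrac12\Dt\,|\nu_n|^2-C\Dt\,\eps^2w^2\\
&\ge\lambda|\mu_n|^2+\tfrac14\Dt\,|\nu_n|^2-C\Dt\,\eps^2w^2,
\end{align*}
where $\lambda=1-C_0\Dt$ for a constant $C_0>0$. If $C_0\Dt\le\frac12$, then $1\le\lambda^{-n}\le e^{2C_0T}$ for $0\le n\le N$. Applying $\lambda^{-n-1}\hE_n$ and Lemma \ref{stab}(ii), we obtain
\[
\lambda^{-n}\hE_n|\mu_n|^2+\tfrac14\Dt\,\hE_n|\nu_n|^2\le\lambda^{-n-1}\hE_{n+1}|\mu_{n+1}|^2+C\Dt\,\eps^2 .
\]
Since $\mu_N=0$, summing from any index up to $N-1$ proves \eqref{res1}.

\medskip
\emph{The gradient error.} Let $t\in[t_n,t_{n+1})$, and let $v$ be given by \eqref{kolm} with $\phi=\psi(t_n)$. Since $(\partial_t+\LL)\psi=\oo(1)$, formula \eqref{grad} and It\^o's formula give
\[
J'(u)(t)=\E\,\psi(t,x_t)=\E\,\psi(t_n,x_{t_n})+\oo(\Dt)=v(0,x_0)+\oo(\Dt).
\]
By Lemma \ref{cons} with $F=0$ and Lemma \ref{stab}(ii),
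\[
v(0,x_0)-\hE_n\psi(t_n)=\sum_{\ell=0}^{n-1}\hE_\ell\big[v(t_\ell)-A_\ell v(t_{\ell+1})\big]=\oo(\eps).
\]
Finally, $|\psi(t_n)-H_u(\cdot,p_n,q_n,u_n)|\le C(|\mu_n|+|\nu_n|)$. Together with \eqref{gradN} and \eqref{cs}, these three estimates yield
\[
|J'(u)(t)-J_N'(u)(t)|^2\le C\eps^2+C\,\hE_n\big(|\mu_n|^2+|\nu_n|^2\big).
\]
Integrating over $[0,T]$ and using \eqref{res1} proves \eqref{res2}.

\medskip
\emph{The control error.} The projection $P_U$ acts pointwise: $(P_Ug)(t)=P_{\mathbf C}(g(t))$. If $g$ is constant on each $[t_n,t_{n+1})$, its nearest point in $U$ therefore lies in $U_N$, and $P_{U_N}g=P_Ug$. So \eqref{iter} reads
\[
u^{i+1}=P_U\big(u^i-\rho_iJ_N'(u^i)\big).
\]
Condition \eqref{step} forces $0<\rho_i<2c/\Lambda^2$. Subtract \eqref{fixed} with $\rho=\rho_i$ and use that $P_U$ is nonexpansive:
\begin{align*}
\|u^{i+1}-u^*\|
&\le\big\|u^i-u^*-\rho_i\big(J'(u^i)-J'(u^*)\big)\big\|+\rho_i\|J'(u^i)-J_N'(u^i)\|\\
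&\le\theta\|u^i-u^*\|+C\eps .
\end{align*}
In the last line we expanded the square of the first norm and used \eqref{mono}, \eqref{step} and \eqref{res2}. Iterating this inequality proves \eqref{res3}.
\end{proof}

The proof is now complete. The remaining remarks compare the formulation with that of \cite{SB}.

\begin{remark}[Step sizes]
In our notation, \cite[Theorem 3.1]{SB} asks for $0<1-2c\rho_i+(1+2\Lambda)\rho_i^2\le\theta^2$. This implies \eqref{step} when $\Lambda\le1+\sqrt2$, and for every $\Lambda$ once $1+2\Lambda$ is corrected to $1+2\Lambda^2$. Some correction is necessary. Take $b=\sigma=k=0$, $j=5u^2$, $\mathbf C=[-1,1]$ and weights $\Phi_z$ that sum to one. Then $J'(u)=J_N'(u)=10u$, $c=\Lambda=10$ and $u^*=0$. The step size $\rho_i=0.9$ gives the printed expression the value $0.01$, but the iterates starting from $u^0=1$ are $u^i=(-1)^i$.
\end{remark}

\begin{remark}[Two conventions]
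If $j_u$ does not depend on $x$, it may be placed outside $\hE_n$ in \eqref{gradN}, as in \cite[(30)]{SB}. It then cancels from $J'-J_N'$, and the proof applies with $\psi-j_u$ in place of $\psi$.

If $x_0\notin X$, one may use the values $I_hp_0(x_0)$ and $I_hq_0(x_0)$ instead of evaluating \eqref{scheme} at $x_0$, provided that the inequality in (A4) also holds at $x_0$. Only the terms with $n=0$ change. Indeed, the first part of the proof, started from an arbitrary node, gives $|\mu_0|^2+\Dt|\nu_0|^2=\oo(\eps^2)$ on $X$. Since $Dp$ and $Dq$ are $\oo(1)$, the function
\[
e=\big(p_0-p(0,x_0),\ \sqrt{\Dt}\,(q_0-q(0,x_0))\big)
\]
satisfies $|e(x)|^2\le C(\eps^2+|x-x_0|^2)(1+|x|^2)^r$ on $X$. By \eqref{cs}, (A3) and (A4), we get $|I_he(x_0)|^2\le C(\eps^2+h^2)$. As $I_h1(x_0)=1+\oo(h^2)$ and $2h\le\eps$, the interpolated values also satisfy \eqref{res1}. The rest of the proof is unchanged.
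\end{remark}

\end{document}
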